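# NEXPTIME-Completeness of Monomial and Linear Arithmetic Constraints under a Star

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantifier-free linear arithmetic over the non-negative integers remains in NP when it is conjoined with inequalities $x\ge y^n$, or with inequalities $x\le y^n$. It also remains in NP when it is extended with a star, which closes a solution set under addition. We show that these extensions cannot be combined within NP. With one star and monomial inequalities of one direction, satisfiability is NEXPTIME-complete. In the convex direction, hardness needs only a single atom $x\ge y^2$, conjoined under the star with a Boolean combination of linear inequalities. In the non-convex direction there is a threshold: constraints of size $s$ are in NP if the non-linear part under the star consists of $O(\log s)$ atoms $x\le y^2$, and are not in NP if $\omega(\log s)$ such atoms are allowed.

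## 1 Introduction

Decision procedures for sets, multisets and arrays often end in a system of constraints over the non-negative integers. Systems in quantifier-free linear integer arithmetic (LIA) can be solved in NP, so it is useful to know what can be added to LIA at no cost. Raya, Hamza and Kunčak [15] showed that one may add any conjunction of inequalities $x\ge y^n$, or any conjunction of inequalities $x\le y^n$. They call the resulting constraints *more-than-monomial* and *less-than-monomial*. One motivation they give is that such bounds can be combined with other constructions that preserve NP, notably in theories of arrays. We determine how far this holds for summation.

**Stars.** For $S\subseteq\mathbb N^d$, let $S^*$ be the set of finite sums of elements of $S$. Piskac and Kunčak [12] proved that satisfiability of
$$\psi(\mathbf u,\mathbf w)\ \land\ \mathbf u\in\{\mathbf x\mid\varphi(\mathbf x)\}^*$$
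is in NP when $\psi$ and $\varphi$ are linear. Their argument gives NP bounds for multisets with cardinalities [12] and for arrays with sums [14]. The proofs in [12] and [15] share their main tools, namely small generators of semilinear sets and the integer Carathéodory theorem. One might therefore expect the NP bound to survive when $\varphi$ contains monomial inequalities of one direction. We prove that the problem is instead NEXPTIME-complete for each direction.

**Convex and non-convex atoms.** Without a star, the two directions have the same complexity. Under a star, the convex direction $x\ge y^n$ becomes hard much sooner. The table gives the complexity for constraints of size $s$, according to the monomial inequalities allowed in $\varphi$. A *square* is a monomial inequality of exponent 2.

| Allowed under the star | More-than-monomial | Less-than-monomial |
|---|---|---|
| none (from [12, 15]) | in NP | in NP |
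| one square | NEXPTIME-complete | in NP |
| $O(\log s)$ squares | NEXPTIME-complete | in NP |
| $\omega(\log s)$ squares | NEXPTIME-complete | not in NP |
| any number, binary exponents | NEXPTIME-complete | NEXPTIME-complete |

The upper bounds allow $\psi$ to contain arbitrary monomial inequalities of the same direction. The lower bounds use a linear $\psi$ and need no complexity assumption. If the number of squares is unrestricted, hardness also holds without disjunctions. In the more-than-monomial case the star is then applied to the integer points of a single convex set.

**Earlier lower bounds.** Haase and Zetzsche [8] proved that existential linear arithmetic with stars is NEXPTIME-complete when the stars can be nested without bound. We use one star. Kowalik et al. [10] proved, under the Exponential Time Hypothesis, that membership in the integer cone of a polytope needs time doubly exponential in the dimension. That problem is in NP. Raya [14] observed that sharing free variables between $\varphi$ and $\psi$ leads to undecidability. Our reductions use monomial inequalities to share just one number, which is fixed and doubly exponential.

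The closest result without stars is due to Cantone [4]. He proved that prequadratic constraints [6], which allow any number of products $x\le yz$, are NEXPTIME-complete. He forces large constants through an Egyptian fraction identity for Sylvester's sequence. Lemma 6 uses the same device with Fermat numbers, which serve a similar purpose in the lower bound of Barros, Cadilhac and Pérez for divisibility constraints [2]. Both papers go on to define bounded multiplication and to attach data to primes, in the tradition of Manders and Adleman [11]. We also label objects by primes, and check primality by a circuit as in [4]. However, we have no product atoms, and once the large constant is shared, the rest of our reduction is linear.

**Organization of the paper.** Section 2 defines star constraints and collects the facts we need. Section 3 proves the upper bound for convex monomials, and Section 4 the one for non-convex monomials. Section 5 proves the lower bounds and can be read directly after Section 2. Section 6 draws consequences for arrays, and Section 7 concludes.

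## 2 Background and Initial Analysis

### 2.1 Basic definitions and facts

**Families of constraints.** Variables range over $\mathbb N=\{0,1,\dots\}$. Constants and exponents are written in binary, and logarithms have base 2. A *linear formula* is a Boolean combination of linear inequalities with integer coefficients.

**Definition 1 ([15]).** A *more-than-monomial constraint* is the conjunction of a linear formula with atoms $x\ge y^n$. A *less-than-monomial constraint* is the conjunction of a linear formula with atoms $x\le y^n$.

We call $y$ the *base* of the atom. We assume $n\ge2$, since the other atoms are linear.

**Definition 2.** A *more-than-monomial (less-than-monomial) star constraint* is a formula
$$\psi(\mathbf u,\mathbf w)\ \land\ \mathbf u\in\{\mathbf x\in\mathbb N^d\mid\varphi(\mathbf x)\}^*$$
where $\psi$ and $\varphi$ are both more-than-monomial (both less-than-monomial) constraints, and $\varphi$ has no variables other than $\mathbf x$. The monomial inequalities of $\varphi$ are the *inner atoms*.

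The sums in a star may be empty and may repeat elements. We write $s$ for the length of the input.

**Semilinear sets.** A *linear set* consists of the vectors $\mathbf a+\sum_{i\in I}\alpha_i\mathbf b^i$ with $\alpha\in\mathbb N^I$. Its *base vector* $\mathbf a$ and *step vectors* $\mathbf b^i$ have entries in $\mathbb N$.

**Theorem 1 (Pottier [13]).** *Let $A\mathbf z=\mathbf b$ be a system of $m$ equations in $K$ unknowns, with integer entries of absolute value at most $H$. Every solution in $\mathbb N^K$ is the sum of one solution and finitely many solutions of $A\mathbf z=\mathbf 0$, all in $\mathbb N^K$ and all of 1-norm at most $(1+(K+1)H)^m$.*

**Theorem 2 (Eisenbrand and Shmonin [5]).** *Let $X\subseteq\mathbb Z^m$ have entries of absolute value at most $H$, where $H\ge1$. Every non-negative integer combination of $X$ is such a combination of at most $2m\log(4mH)$ elements of $X$.*

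We also use Carathéodory's theorem for cones, and Gordan's theorem [16]. The latter says that if no non-trivial non-negative combination of finitely many rational vectors is zero, then some rational linear functional is positive on all of them.

**Computational complexity.** By padding, $\mathrm{NTIME}(2^n)$ contains NEXPTIME-complete languages. By the non-deterministic time hierarchy theorem [17], it is not contained in $\mathrm{NTIME}(2^{2n/3})$. In particular, no NEXPTIME-hard problem is in NP. A monomial inequality can be evaluated in polynomial time, because $y^n>x$ whenever $y\ge2$ and $n$ exceeds the bit length of $x$.

### 2.2 Normal Forms

Put the linear parts of $\varphi$ and $\psi$ in disjunctive normal form, add slack variables, and enumerate the vectors within the bound of Theorem 1. In time $2^{\mathrm{poly}(s)}$, this expresses both solution sets as unions of linear sets. We fix
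$$M=2^{\mathrm{poly}(s)},\qquad M\ge d+2,$$
that bounds the total number of these linear sets, the number of step vectors of each, and all entries. On each linear set, every variable is an affine form in $\alpha$ whose coefficients, including the constant term, lie in $\{0,\dots,M\}$.

For the lower bounds, we need the fact that several stars can share their non-linear atoms.

**Lemma 1.** *Let $\psi,L_1,\dots,L_r$ be linear formulas, and let $Q(\mathbf z)$ be a conjunction of monomial inequalities of one direction. The formula*
$$\psi\ \land\ \bigwedge_{i=1}^r\mathbf u^i\in\{\mathbf x^i\mid\exists\mathbf z.\ L_i(\mathbf x^i,\mathbf z)\land Q(\mathbf z)\}^*,$$
*where the $\mathbf u^i$ are tuples of linear terms, can be transformed in polynomial time into an equisatisfiable star constraint whose only non-linear atoms are the inner atoms $Q$.*

*Proof.* Put under the star the formula
$$Q(\mathbf z)\land\bigvee_{i=1}^r\Big(L_i(\mathbf x^i,\mathbf z)\land\bigwedge_{j\ne i}\mathbf x^j=\mathbf 0\Big).$$
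Outside the star, keep $\psi$, equate the total of $\mathbf x^i$ with $\mathbf u^i$, and leave the total of $\mathbf z$ unconstrained. A summand that satisfies the $i$-th disjunct contributes an element of the $i$-th set to $\mathbf u^i$ and nothing to the other totals. Conversely, every element of the $i$-th set arises in this way. ∎

## 3 Satisfiability of Convex Monomials under a Star

The procedure of [15] discards an atom $x\ge y^n$ when $x$ can be increased freely. Under a star, an increase in one summand may have to be cancelled by other summands. We therefore keep track of a group of vectors that are known to be cancellable.

Let $m=d+1$. A *piece* consists of a finite index set $I$, vectors $\mathbf a,\mathbf b^i\in\mathbb Z^m$ for $i\in I$, and a set of atoms $f(\alpha)\ge g(\alpha)^n$. Here $f$ and $g$ are affine forms with coefficients in $\mathbb N$.

- A *witness* is a vector $\alpha\in\mathbb N^I$ that satisfies the atoms. Its *weight* is $1+\sum_i\alpha_i$ and its *value* is $\mathbf a+\sum_i\alpha_i\mathbf b^i$.
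- An index $i$ is *free* if $\alpha_i$ occurs in none of the forms $g$. The vector $\mathbf b^i$ is then a *ray*.

Given a family $\mathcal P$ of pieces and a finite set $G\subseteq\mathbb Z^m$, let $\Sigma(\mathcal P,G)$ consist of the vectors obtained by summing finitely many values, at least one from each piece, and adding an integer combination of $G$.

Each linear set of $\varphi$, with the atoms of $\varphi$, gives a piece with values $(\mathbf x,0)$. Each linear set of $\psi$, with the atoms of $\psi$, gives a piece with values $(-\mathbf u,1)$. Let $\mathbf t=(0,\dots,0,1)$. The star constraint is satisfiable if and only if $\mathbf t\in\Sigma(\mathcal P,\emptyset)$ for some subfamily $\mathcal P$ of these pieces.

Write $V$ for the rational span of $G$. We simplify $(\mathcal P,G)$ by two rules.

**Rule A.** Let $\mathbf v\notin V$ be a value or a ray. If $-\mathbf v$ is, modulo $V$, a non-negative rational combination of values and rays, add $\mathbf v$ to $G$. We say that the rule applies *with weight $h$* if all the values involved have witnesses of weight at most $h$.

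**Rule B.** If a free index $i$ has $\mathbf b^i\in V$, add $\mathbf b^i$ to $G$. Then delete $i$ from its piece, together with all atoms in which $\alpha_i$ occurs.

The pieces continue to satisfy the bounds given by $M$.

**Lemma 2.** *Neither rule changes $\Sigma(\mathcal P,G)$.*

*Proof.* The set $\Sigma$ is closed under adding a value or an element of $\pm G$. It is also closed under adding a ray, because every piece is used and increasing a free coordinate of a witness gives a witness.

Let $\mathbf v$ be the vector added to $G$. Clearing denominators shows that, for some integer $N\ge1$, the vector $-N\mathbf v$ is a sum of values, rays and elements of $\pm G$. The same is then true of $-\mathbf v=-N\mathbf v+(N-1)\mathbf v$. Hence adding $\mathbf v$ to $G$ does not change $\Sigma$.

Now consider the deletion in Rule B. A witness of the old piece restricts to a witness of the new one. A witness of the new piece extends to one of the old piece by taking $\alpha_i$ large, since $\alpha_i$ occurs in the form $f$ of each deleted atom and in no form $g$. In both cases the value changes by a multiple of $\mathbf b^i\in G$. ∎

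When the rules no longer apply, all summands are small. A solution can have so many summands that their weights leave no usable gap. The proof therefore first passes to a rational combination of a few of them.

**Lemma 3.** *Let $c=6m+14$, $H\ge M$ and $H'=H^{c^{m+2}}$. Suppose that $V$ is spanned by integer vectors with entries of absolute value at most $H$, that Rule B does not apply, and that Rule A does not apply with weight $H'$. Then in every representation of $\mathbf t$ as an element of $\Sigma(\mathcal P,G)$, all witnesses have weight at most $H'$.*

*Proof.* The proof has three steps. In the first two, $h$ is any integer with $H\le h\le H'$.

1) Let $X_h$ consist of all rays, and of all values outside $V$ that have a witness of weight at most $h$. Its entries are bounded by $Mh\le h^2$ in absolute value. No ray lies in $V$, since Rule B does not apply. No non-trivial non-negative combination of $X_h$ lies in $V$, since Rule A does not apply with weight $h$. By Gordan's theorem in $\mathbb Q^m/V$, there is a linear functional $\ell$ with
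$$\ell(V)=0,\qquad \ell(\mathbf v)\ge1\quad\text{for all }\mathbf v\in X_h.$$
Apply Cramer's rule on a minimal face of this polyhedron and clear the denominator. This gives such an $\ell$ with integer coefficients and $\|\ell\|_1\le m\cdot m!\,h^{2m}\le h^{3m+1}$.

2) Let $\alpha$ be a witness of weight $z$ and value $\mathbf v$. If $i$ is not free, some atom gives $\alpha_i^2\le g(\alpha)^n\le f(\alpha)\le Mz$. Therefore
$$\sigma:=1+\sum_{i\text{ not free}}\alpha_i\ \le\ 1+M\sqrt{Mz}\ \le\ h^3\sqrt z .$$
The free coordinates sum to $z-\sigma$, and $\ell\ge1$ on rays. Thus
$$\ell(\mathbf v)\ \ge\ (z-\sigma)-h^{3m+1}M\sigma\ \ge\ z-h^{3m+6}\sqrt z .$$
If $z>h^c$, the right-hand side is at least $z/2$. Together with step 1, this shows that
$$\ell(\mathbf v)\ge z/h\qquad\text{if } z>h^c,\ \text{ or if } z\le h\text{ and }\mathbf v\notin V.\tag{1}$$

3) Consider a representation of $\mathbf t$. By (1) with $h=H$, witnesses with values in $V$ have weight at most $H^c$. Let the remaining summands have values $\mathbf v_j$ and weights $z_j$, and put $Z=\sum_jz_j$. Then $\sum_j\mathbf v_j\in\mathbf t+V$. By Carathéodory's theorem there are a set $J$ of at most $m+1$ indices and rationals $\mu_j\ge0$ with
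$$\sum_j(\mathbf v_j,z_j)=\sum_{j\in J}\mu_j(\mathbf v_j,z_j).$$
The $m+2$ intervals $(h,h^c]$ with $h=H^{c^e}$ and $0\le e\le m+1$ are disjoint. So one of them contains no $z_j$ with $j\in J$. For this $h$ and its functional $\ell$, inequality (1) gives
$$Z/h\ \le\ \sum_{j\in J}\mu_j\ell(\mathbf v_j)\ =\ \ell(\mathbf t)\ \le\ h^{3m+1}.$$
Hence $Z\le h^c\le H'$. ∎

**Theorem 3.** *Satisfiability of more-than-monomial star constraints is in NEXPTIME.*

*Proof.* Let $H_0=M$, $H_{j+1}=M H_j^{c^{m+2}}$ and $B=H_{m+1}$. Then $\log B\le 2^{\mathrm{poly}(s)}$. We use the following procedure.

On input a more-than-monomial star constraint:

1. Compute the pieces, guess the subfamily $\mathcal P$, and set $G=\emptyset$.
2. Guess and perform a sequence of applications of Rule B and of Rule A with weight $B$.
3. Guess one witness for each piece, and subtract their values from $\mathbf t$. Guess at most $2m\log(4mMB)$ further witnesses. All these witnesses must have weight at most $B$.
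4. Accept if the remainder is a non-negative integer combination of the further values plus an integer combination of $G$.

Rule A increases $\dim V$, so it is applied at most $m$ times. By Carathéodory's theorem, each application is certified by $\mathbf v$ and at most $m$ further values or rays, with witnesses for the values. It can then be checked by linear programming. Rule B is applied at most $M^2$ times. Step 4 is an integer program of exponential size. The procedure thus runs in non-deterministic exponential time, and it is sound by Lemma 2.

For completeness, choose $\mathcal P$ with $\mathbf t\in\Sigma(\mathcal P,\emptyset)$. As long as possible, apply Rule B, or Rule A with weight $H_j^{c^{m+2}}$ where $j=\dim V$. Rule B preserves $V$, and Rule A adds a vector with entries bounded by $H_{j+1}$. So $V$ is always spanned by integer vectors with entries bounded by $H_{\dim V}$.

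When this process stops, Lemmas 2 and 3 give a representation of $\mathbf t$ with all weights at most $B$. Set aside one summand from each piece and apply Theorem 2 to the others. This provides the guesses of step 3. ∎

Without inner atoms, the bound drops to NP by combining [12] and [15]. Write $\mathbf u$ as a sum of base vectors and step vectors. Theorem 2 leaves polynomially many distinct step vectors. Set aside one occurrence of the base vector of each linear set that still contributes a step vector, and apply Theorem 2 to the other base vectors. This places $\mathbf u$ in a linear subset of the star with a description of polynomial size. A verifier guesses these vectors, checks them against the linear systems they come from, and is left with a more-than-monomial constraint.

## 4 Satisfiability of Non-Convex Monomials under a Star

This section proves a small model property. The bound is exponential only in the number of inner atoms and the bit length of their exponents. We start with a variant of the small model argument of [15]. Write $\alpha\wedge h$ for the vector with coordinates $\min(\alpha_i,h)$.

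**Lemma 4.** *Let $f,g$ be affine forms in at most $K$ variables with coefficients in $\{0,\dots,K\}$, where $K\ge1$. Let $n\ge2$ and $h\ge2K^2$. Then $f(\alpha\wedge h)\le h^2$. Moreover, $f(\alpha)\le g(\alpha)^n$ implies $f(\alpha\wedge h)\le g(\alpha\wedge h)^n$.*

*Proof.* We have $f(\alpha\wedge h)\le K+K^2h\le h^2$. If truncation does not change $g$, the implication holds because $f$ does not increase. Otherwise a truncated coordinate occurs in $g$, and so $g(\alpha\wedge h)^n\ge h^2$. ∎

Suppose that $\varphi$ has $k$ inner atoms, with exponents at most $\nu$, where $\nu\ge2$. Put
$$h_0=2M^2,\qquad h_{l+1}=h_l^{3\nu},\qquad H=h_{k+1}.$$
The next lemma concentrates the large coordinates in a limited number of summands.

**Lemma 5.** *Every sum of solutions of $\varphi$ can be rewritten as a sum of solutions of which at most $M(k+1)2^k$ have a coordinate larger than $H$.*

*Proof.* For each summand, choose a linear set that contains it and a coefficient vector that represents it. Choose also $l\in\{0,\dots,k\}$ such that none of the $k$ bases has its value in $(h_l,h_{l+1}]$. Call an atom *low* if its base is at most $h_l$, and *high* otherwise. The *type* of the summand consists of the linear set, the number $l$ and the set of high atoms. There are at most $M(k+1)2^k$ types.

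Let $\alpha,\alpha'$ represent two summands of the same type. Put $h=h_l^\nu$, so that $2h^2\le h_{l+1}$. Replace $\alpha'$ and $\alpha$ by
$$\gamma=\alpha'\wedge h\qquad\text{and}\qquad\alpha''=\alpha+\alpha'-\gamma .$$
The sum is unchanged. By Lemma 4, $\gamma$ represents a solution with coordinates at most $h^2\le H$. We show that $\alpha''$ represents a solution of the original type. Consider an atom $x\le y^n$.

1. Suppose the atom is low. At $\alpha'$ both $x$ and $y$ are at most $h$, so no index with $\alpha'_i>h$ contributes to either. Hence $x$ and $y$ have the same values at $\alpha''$ as at $\alpha$.
2. Suppose the atom is high. Let $Y\ge Y'>h_{l+1}$ be the two old values of $y$, sorted. The new value of $y$ is at least $Y+Y'-h^2\ge Y+Y'/2$. The new value of $x$ is at most
$$Y^n+Y'^n\ \le\ Y^n+\tfrac n2Y^{n-1}Y'\ \le\ (Y+Y'/2)^n .$$
So the atom holds and is still high.

Set $\gamma$ aside and repeat until at most one summand of each type remains. ∎

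**Theorem 4.** *Satisfiability of less-than-monomial star constraints with $k$ inner atoms, of exponents at most $\nu$ where $\nu\ge2$, is decidable in non-deterministic time polynomial in $s\,\nu^{k+1}$. In particular, the problem is in NEXPTIME, and it is in NP when the inner atoms are $O(\log s)$ squares.*

*Proof.* Take a solution and decompose $\mathbf u$ as in Lemma 5. The number $r$ of summands with a coordinate above $H$ is at most $M(k+1)2^k\le H$. Fix a linear set for each of them, and a linear set of $\psi$ containing $(\mathbf u,\mathbf w)$. Let $X$ be the set of solutions of $\varphi$ in $\{0,\dots,H\}^d$. Our solution satisfies the linear system
$$\mathbf u(\alpha^0)=\sum_{j=1}^r\mathbf x^j(\alpha^j)+\sum_{\mathbf x\in X}\lambda_{\mathbf x}\,\mathbf x\tag{2}$$
in the unknowns $\mathbf z=(\alpha^0,\dots,\alpha^r,\lambda)$. The number of unknowns and the entries are bounded by $H^{O(d)}$, and there are only $d$ equations.

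By Theorem 1, we can write $\mathbf z=\mathbf z^0+\sum_i\theta_i\mathbf g^i$ with $\theta_i\in\mathbb N$. Here $\mathbf z^0$ solves (2), the $\mathbf g^i$ solve its homogeneous version, and all these vectors are non-negative with 1-norm $H^{O(d^2)}$. By Theorem 2, applied in the space of the unknowns, $H^{O(d)}$ vectors $\mathbf g^i$ suffice.

Every choice of $\theta$ satisfies (2) and all the linear formulas. What remains are the atoms of $\psi$ and the atoms of the $r$ large summands. They have the form $f(\theta)\le g(\theta)^n$, with non-negative coefficients bounded by $H^{O(d^2)}$. By Lemma 4 they remain true when $\theta$ is truncated at a suitable height $H^{O(d^2)}$. Thus the star constraint has a solution with $\mathbf u$ and $\mathbf w$ bounded by $H^{O(d^2)}$.

Summands are non-negative, so they are bounded by $\mathbf u$. By Theorem 2, $\mathbf u$ is a combination of $O(d^3\log H)$ non-zero solutions of $\varphi$, with multiplicities at most $\|\mathbf u\|_\infty$. The verifier guesses these solutions, their multiplicities and $\mathbf w$, and checks them directly. Finally, $\log H=(3\nu)^{k+1}\log(2M^2)$ is polynomial in $s\,\nu^{k+1}$. ∎

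## 5 Hardness of Monomial Inequalities under a Star

All exponents in this section are 2, and $n$ now denotes the length of an input word. Put
$$R_i=2^{2^i},\qquad\text{so that}\qquad R_0=2,\quad R_{i+1}=R_i^2 .$$
We first show how inequalities of one direction determine $R_k$ exactly. We then show that a linear formula under a star can simulate exponential time, provided that every summand has access to $R_k$. The two directions differ in how they provide this access.

### 5.1 A Shared Doubly Exponential Constant

Let $\bowtie$ be one of $\ge$ and $\le$.

**Lemma 6.** *The following system has exactly one solution over $\mathbb N$:*
$$u_i\bowtie R_ic_i\qquad(0\le i\le k),\tag{3}$$
$$Z=u_i+c_i\quad(0\le i<k),\qquad Z=u_k-1,\qquad c_k=1,\qquad Z=\sum_{i=0}^k2^ic_i .\tag{4}$$
*In this solution, (3) holds with equality. In particular, $u_k=R_k$.*

*Proof.* Iterating $\frac1{R-1}=\frac1{R+1}+\frac2{R^2-1}$ from $R=2$ gives
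$$1=\sum_{i<k}\frac{2^i}{R_i+1}+\frac{2^k}{R_k-1}.\tag{5}$$
In any solution, $Z/(R_i+1)\bowtie c_i$ for $i<k$, and $Z/(R_k-1)\bowtie c_k$. Add these inequalities with weights $2^i$. By (4) and (5), both sides of the result equal $Z$, so each inequality is an equality. Hence $Z=R_k-1$ and $c_i=Z/(R_i+1)$ for $i<k$.

Conversely, these values satisfy the system with $u_i=R_ic_i$. They are integers because $R_k-1=\prod_{i<k}(R_i+1)$. ∎

The coefficients in (3) are too long to write down. However, the conclusion about $Z,c_i,u_i$ remains valid if each inequality in (3) is replaced by a formula that implies it and can be satisfied whenever $u_i=R_ic_i$. We say that such a formula *implements* the inequality.

We reduce from tilings of a torus.

**Definition 3.** A *domino system* is a finite set $D$ with two relations $D_1,D_2\subseteq D^2$. A *tiling of side $N$ with initial condition* $w_0\dots w_{n-1}\in D^n$ is a map $\tau:(\mathbb Z/N)^2\to D$ such that $\tau(i,0)=w_i$ for $i<n$ and, for all $i,j$,
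$$(\tau(i,j),\tau(i+1,j))\in D_1,\qquad(\tau(i,j),\tau(i,j+1))\in D_2 .$$

For every $L\in\mathrm{NTIME}(2^n)$ there are a domino system, an integer $\gamma\ge1$ and a polynomial-time map from words of length $n\ge1$ to initial conditions of length $n$, such that a word is in $L$ exactly when its initial condition admits a tiling of side $2^{\gamma n}$ [3, Theorem 6.1.2].

We also use Ingham's theorem [9]: there is a constant $e_0$ such that, for every integer $e\ge e_0$, some prime lies strictly between $e^3$ and $(e+1)^3$. Haase [7] uses this theorem to index primes in lower bounds for Presburger arithmetic.

**Lemma 7.** *Let $L\in\mathrm{NTIME}(2^n)$. From a word of length $n\ge1$, one can compute in polynomial time a number $k=O(n)$, a number $T\ge2^n$ in binary, and a linear formula $F(y,v^+,v^-,\mathbf z)$ such that the following are equivalent:*

1. *the word is in $L$;*
2. *there is a list of $T$ solutions of $F$, all with $y=R_k$, over which $\sum v^+=\sum v^-$.*

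*In every such list, the $T$ solutions are distinct.*

*Proof.* Take the tiling instance of the word, with side $N=2^{\gamma n}$, and let $T=N^2$.

A *token* is a tuple $(o,i,j,a)\in\{1,2\}\times(\mathbb Z/N)^2\times D$. Let $E=\max(e_0,2T|D|)$, and number the tokens lexicographically starting from $E$. All their numbers are below $2E$. A *name* of the token numbered $e$ is a prime $p$ with $e^3<p<(e+1)^3$. Every token has a name, a name determines its token, and all names satisfy $2T<p<8E^3$. Let $k$ be least with $2^k>4T(1+\lceil\log(8E^3)\rceil)$. Then $k=O(n)$ and
$$R_k>4T\,(8E^3)^{4T}.\tag{6}$$

A *placement* at position $(i,j)$ is a triple $(a,a',a'')$ with $(a,a')\in D_1$ and $(a,a'')\in D_2$, where $a=w_i$ if $j=0$ and $i<n$. It *produces* the tokens $(1,i+1,j,a')$ and $(2,i,j+1,a'')$. It *consumes* the tokens $(1,i,j,a)$ and $(2,i,j,a)$.

The formula $F$ says that certain zero-one variables in $\mathbf z$ encode a position, a placement there, names $p_1,p_2$ of the produced tokens and names $p_3,p_4$ of the consumed tokens, and that
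$$v^+=\lfloor y/p_1\rfloor+\lfloor y/p_2\rfloor,\qquad v^-=\lfloor y/p_3\rfloor+\lfloor y/p_4\rfloor .$$
The condition on the zero-one variables is decidable in polynomial time [1]. So it is computed by a circuit of NAND gates that can be built in polynomial time. A gate with inputs $b,b'$ and output $b''$ is expressed by $b+b''\ge1$, $b'+b''\ge1$ and $b+b'+b''\le2$.

For a name $p=\sum_l2^lb_l$, we express $q=\lfloor y/p\rfloor$ by $y=\sum_l2^lz_l+\rho$ and $\rho+1\le p$, together with
$$(b_l=0\land z_l=0)\ \lor\ (b_l=1\land z_l=q)\tag{7}$$
for each of the $O(n)$ bits. Thus $F$ is linear and has polynomial size.

Suppose that $\tau$ is a tiling. Fix one name for each token, and use at each position $(i,j)$ the placement $(\tau(i,j),\tau(i+1,j),\tau(i,j+1))$. Every name is then produced as often as it is consumed, so $\sum v^+=\sum v^-$.

Conversely, take a list as in statement 2. Let $\delta_p$ be the number of occurrences of $p$ as a produced name, minus the number of its occurrences as a consumed name. At most $4T$ names occur, $\sum_p|\delta_p|\le4T$, and $|\delta_p|\le2T<p$. From $\sum_p\delta_p\lfloor R_k/p\rfloor=0$ and (6) we get
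$$\Big|\sum_p\frac{\delta_p}{p}\Big|\ \le\ \frac{4T}{R_k}\ <\ (8E^3)^{-4T}.$$
Multiply the sum by the product of the distinct names that occur. The result is an integer of absolute value less than 1, so it is zero. Reducing it modulo $p$ shows that $p$ divides $\delta_p$. Hence $\delta_p=0$ for all $p$, and every token is produced as often as it is consumed.

Counting the tokens $(1,i+1,j,a)$ over all $a$ shows that positions $(i,j)$ and $(i+1,j)$ carry equally many placements. The same holds for $(i,j)$ and $(i,j+1)$. There are $N^2$ placements in total, so each position carries exactly one. In particular, the solutions in the list are distinct. Let $\tau(i,j)$ be the first component of the placement at $(i,j)$. Since the tokens balance, its other components are $\tau(i+1,j)$ and $\tau(i,j+1)$. Thus $\tau$ is a tiling. ∎

In the rest of this section, $k$, $T$ and $F$ are those of Lemma 7.

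### 5.2 One More-Than-Monomial Inequality

**Theorem 5.** *Satisfiability of more-than-monomial star constraints is NEXPTIME-complete. It is NEXPTIME-hard already when the only non-linear atom is one inner atom $x\ge y^2$.*

*Proof.* The upper bound is Theorem 3. For hardness, let $C=\{(1,y,x)\mid x\ge y^2\}$. If $(c,t,t')\in C^*$, then $t^2\le ct'$ by the Cauchy–Schwarz inequality. Also $(c,cR,cR^2)\in C^*$ for all $c,R\in\mathbb N$. It follows that
$$t_0=2c\ \land\ \bigwedge_{l<i}(c,t_l,t_{l+1})\in C^*\ \land\ t_i=u$$
implements $u\ge R_ic$. Indeed, the inequality is trivial for $c=0$, and for $c\ge1$ induction gives $t_l\ge R_lc$. When $u=R_ic$, we can take $t_l=R_lc$.

Two copies of Lemma 6, for $k$ and $k+1$, now give variables $r$ and $r'$ that are forced to equal $R_k$ and $R_k^2$. With a fresh variable $v$, add
$$(T,\ Tr,\ Tr',\ v,\ v)\ \in\ \{(1,y,x,v^+,v^-)\mid x\ge y^2\land\exists\mathbf z.\,F(y,v^+,v^-,\mathbf z)\}^* .\tag{8}$$
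The terms on the left are linear because $T$ is a constant. A decomposition in (8) has exactly $T$ summands, and they satisfy
$$\sum(y-r)^2\ \le\ \sum x-2r\sum y+Tr^2\ =\ Tr'-Tr^2\ =\ 0 .$$
So every summand has $y=R_k$, and the word is in $L$ by Lemma 7. Conversely, a list as in Lemma 7 satisfies (8) with $x=R_k^2$ in every summand.

The formula has polynomial size, and each of its stars has the single non-linear atom $x\ge y^2$. Lemma 1 merges them into one star with one such atom. It remains to choose $L$ to be NEXPTIME-complete. ∎

### 5.3 Less-Than-Monomial Inequalities

The previous proof used one convex atom to force all summands to agree on $y$. With non-convex atoms, each summand instead bounds $y$ by its own chain of $k$ squares.

**Theorem 6.** *Satisfiability of less-than-monomial star constraints is NEXPTIME-complete. Moreover, for $\kappa:\mathbb N\to\mathbb N$, consider those constraints whose inner atoms are at most $\kappa(s)$ squares.*

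1. *If $\kappa(s)=O(\log s)$, their satisfiability is decidable in non-deterministic polynomial time.*
2. *If $\kappa(s)/\log s\to\infty$, it is not, even when $\psi$ is linear.*

*Proof.* The upper bounds are given by Theorem 4. For the lower bounds, let $Q$ be $\bigwedge_{l<k}y_{l+1}\le y_l^2$. For $i\le k$, let $C_i$ be the set of pairs $(1,y_i)$ taken from solutions of $y_0=2\land Q$. In these solutions $y_i\le R_i$, and equality is possible. Hence $(c,u)\in C_i^*$ implements $u\le R_ic$.

Lemma 6 gives a variable $r$ that is forced to equal $R_k$. Add
$$(T,\ Tr,\ v,\ v)\ \in\ \{(1,y_k,v^+,v^-)\mid\exists y_0,\dots,y_{k-1},\mathbf z.\ y_0=2\land Q\land F(y_k,v^+,v^-,\mathbf z)\}^* .$$
There are $T$ summands, each has $y_k\le R_k$, and these values sum to $TR_k$. So all of them equal $R_k$. By Lemma 7, the formula is satisfiable if and only if the word is in $L$. By Lemma 1, every $L\in\mathrm{NTIME}(2^n)$ therefore reduces in polynomial time to star constraints with a linear $\psi$ and $O(n)$ inner squares. This proves NEXPTIME-hardness.

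For item 2, suppose that satisfiability is decidable in non-deterministic time $O(s^a)$ for an integer $a\ge1$. Let $L\in\mathrm{NTIME}(2^n)$. Pad the constraint just constructed with true linear conjuncts, so that its size is $s=\Theta(2^{n/(2a)})$. Then $\kappa(s)/n\to\infty$, so for large $n$ the constraint has at most $\kappa(s)$ inner atoms. It follows that $L\in\mathrm{NTIME}(2^{2n/3})$. Since $L$ was arbitrary, this contradicts the hierarchy theorem. ∎

### 5.4 Constraints without Disjunction

The reductions above use disjunctions in (7) and in Lemma 1. Both can be removed at the cost of more squares.

**Theorem 7.** *For each direction, satisfiability of star constraints is NEXPTIME-hard even when $\psi$ is a conjunction of linear equations and $\varphi$ is a conjunction of linear inequalities and squares.*

*Proof.* Write $[t\bowtie R_ib]$ for the conjunction
$$b\le1\ \land\ t_0=2b\ \land\ \bigwedge_{l<i}t_{l+1}\bowtie t_l^2\ \land\ t_i=t,$$
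with fresh variables $t_l$. It implies $t\bowtie R_ib$, and for both values of $b$ it can be satisfied with $t=R_ib$. So $(c,u)\in\{(b,t)\mid[t\bowtie R_ib]\}^*$ implements (3), and Lemma 6 again gives a variable $r=R_k$.

The only disjunctions in $F$ are those in (7). Introduce a variable $\varepsilon\le1$, and multiply the constant term of every other conjunct of $F$ by $\varepsilon$. Replace each instance of (7) by
$$b_l+b'=\varepsilon,\qquad[t\bowtie R_kb_l],\qquad[t'\bowtie R_kb'],\qquad t+t'=y,$$
$$z_l+z'=q,\qquad z_l\le t,\qquad z'\le t',$$
with fresh variables $b',t,t',z'$. Put the resulting conjunction under a star, and require the total of $(\varepsilon,y,v^+,v^-)$ to be $(T,Tr,v,v)$.

Every summand has $y\bowtie R_k\varepsilon$, and the totals force equality. Therefore $t=R_kb_l$ and $t'=R_kb'$ throughout. If $\varepsilon=0$, all quotients $q$ vanish, so $v^+=v^-=0$. If $\varepsilon=1$, the new conjuncts express (7) together with $q\le R_k$, and this last bound holds for every quotient of $R_k$. Thus the $T$ summands with $\varepsilon=1$ form a list as in Lemma 7, and every such list gives a solution.

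Finally, each starred conjunction is satisfied by the zero vector. For sets containing zero, $S_1^*\times S_2^*=(S_1\times S_2)^*$. We can therefore merge the stars by conjoining their formulas on disjoint variables. ∎

## 6 Logical Consequences

Let $a_1,\dots,a_d$ be arrays over $\mathbb N$ of a common, unspecified finite length. A star constraint is equisatisfiable with the array formula
$$\psi\Big(\sum_ia_1[i],\dots,\sum_ia_d[i],\ \mathbf w\Big)\ \land\ \forall i.\ \varphi(a_1[i],\dots,a_d[i]).\tag{9}$$
The arrays can equally be read as multiplicity functions of multisets. For linear $\psi$ and $\varphi$, these formulas are the core of the NP fragments of [12, 14]. The table in Section 1 thus applies to their extensions by pointwise monomial inequalities. The convex lower bound also holds when the only non-linear conditions are upper bounds on squared Euclidean norms.

**Corollary 1.** *Satisfiability of formulas (9) with linear $\psi$ and $\varphi$, conjoined with any number of bounds $\sum_ia_j[i]^2\le w$ for variables $w$ of $\psi$, is NEXPTIME-complete.*

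*Proof.* For membership, replace each bound by a fresh array $b$ with $\forall i.\ b[i]\ge a_j[i]^2$ and $\sum_ib[i]\le w$, and apply Theorem 3.

For hardness, consider each star in the proof of Theorem 5. Delete the coordinate $x$ and the atom $x\ge y^2$. Instead, bound the sum of the squares of the coordinate $y$ by a variable equal to the term that was the total of $x$. The intended solution satisfies these bounds, and the soundness argument used nothing else about $x$. The merging in Lemma 1 pads with zeros, so it preserves the sums of squares. ∎

The NP procedures of [12, 14] rely on solutions with polynomially many distinct summands. One convex atom destroys this property.

**Corollary 2.** *There are satisfiable formulas (9) of size polynomial in $n$, whose only non-linear atom is one pointwise inequality $a_1[i]\ge a_2[i]^2$, such that every model has at least $2^n$ distinct tuples $(a_1[i],\dots,a_d[i])$.*

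*Proof.* Apply the reduction of Theorem 5 to a word of length $n$, with $L$ the language of all words. By Lemma 7, the $T\ge2^n$ summands that come from (8) are distinct. ∎

## 7 Conclusion

Monomial inequalities of one direction and the star each preserve the NP bound of linear arithmetic, but together they give an NEXPTIME-complete problem. The NP bound of [15] for convex monomials fails as soon as one square is placed under the star. The bound for non-convex monomials extends to $O(\log s)$ squares under the star and fails for $\omega(\log s)$. We leave open whether the NEXPTIME upper bounds hold for nested stars. We also leave open the exact complexity for a single inner atom $x\le y^n$ whose exponent is written in binary.
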